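\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\L{\mathsf{L}}
\def\U{\mathsf{U}}
\def\LL{\mathcal{L}}
\def\UU{\mathcal{U}}
\def\SS{\mathcal{S}}
\def\TT{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ser}{\mathrm{Ser}}
\newcommand{\Rfl}{\mathrm{Ref}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tra}{\mathrm{Tra}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\Euc}{\mathrm{Euc}}
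\newcommand{\Adj}{\mathrm{Adj}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\setlist[enumerate]{itemsep=0pt, topsep=2pt}

\title{Limits of single axioms for $L$-fuzzy rough approximations\\ on De~Morgan Heyting algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single axioms of the form
$\UU(\overline a\wedge\bigvee_i A_i)=\overline a\wedge\bigvee_i t(A_i)$
for the 128 combinations of serial, reflexive, symmetric, transitive, mediate, Euclidean and adjoint $L$-relations on a universe with at least three elements. For every non-trivial complete De~Morgan Heyting algebra, we determine the combinations for which $t$ can be chosen without negation and implication. There are 88 of them for Boolean algebras and 80 otherwise. Reflexive Euclidean relations are never among them. Hence the construction of J\"arvinen and Kondo for mixed combinations, to which we give a counterexample, cannot be repaired by another such term. On a chain with at least three elements, negation yields exactly 24 further combinations, and the last 24, which include similarity relations, require the Heyting implication. We also answer a question of J\"arvinen and Kondo on symmetry. It can always be expressed in one variable, but implication-free identities in one variable express it if and only if $w\wedge w'=0$, where $w=\bigvee_a(a\wedge a')$.

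\smallskip\noindent
\textbf{Keywords:} rough set, $L$-fuzzy relation, single axiom, undefinability, De~Morgan Heyting algebra
\end{abstract}

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawlak82}, a set is described by a lower and an upper approximation, both determined by an equivalence. The fuzzy sets of L.~Zadeh \cite{Zadeh65} have degrees of membership in $[0,1]$, and J.~A.~Goguen \cite{Goguen67} allowed these degrees to lie in a lattice $L$. D.~Dubois and H.~Prade \cite{DuboisPrade90} joined the two theories by approximating fuzzy sets with the help of similarity relations, that is, reflexive, symmetric and transitive fuzzy relations.

The axiomatic approach asks which operators are the approximations of a relation of a given type. G.~Liu \cite{Liu13} showed that one axiom can be enough, and further results of this kind appear in \cite{Wei21,Wu16}, for instance. B.~Pang, J.-S.~Mi and W.~Yao \cite{Pang19} worked on complete De~Morgan Heyting algebras. They found single axioms for mediate, Euclidean and adjoint relations, and asked for single axioms for all combinations of these properties with seriality, reflexivity, symmetry and transitivity. In a framework based on complete Heyting algebras, Pang and Mi \cite{PangMi20} later gave single axioms for seven such types and their combinations.

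J.~J\"arvinen and M.~Kondo \cite{JK} proposed a uniform method in the original setting. Their axioms for an operator $\UU$ have the form
\begin{equation}\label{eq:axiom}
\UU\big(\overline a\wedge{\bigvee}_i A_i\big)=\overline a\wedge{\bigvee}_i\, t(A_i),
\end{equation}
where $t$ is a \emph{positive term}, built from $\UU$, its dual $\LL$, joins and meets. They concluded that only seriality and symmetry were left open. They also asked whether the condition $R(x,y)=R(y,x)$ can be expressed by means of the approximation operators \cite[Remark~3.9]{JK}.

In this work, we determine how far axioms of the form \eqref{eq:axiom} can go. We first observe that the final corollary of \cite{JK} is false. We then prove that the failure cannot be avoided by a better choice of $t$: on no non-trivial algebra does a positive term characterize the reflexive Euclidean relations on two or more points. In the crisp case these are precisely Pawlak's equivalences. Theorem~\ref{thm:positive} lists, for every algebra, the combinations that positive terms do characterize. Theorem~\ref{thm:demorgan} does the same for terms which may contain the De~Morgan negation, on universes with at least three elements. For four of the combinations, one direction of that theorem assumes that the universe is finite or that $L$ is spatial. For $L=[0,1]$, the 128 combinations are divided as follows.
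\begin{center}
\begin{tabular}{lcl}
\hline
what $t$ needs & combinations & an example\\
\hline
neither negation nor implication & 80 & serial, transitive and Euclidean\\
negation, but no implication & 24 & reflexive and Euclidean\\
Heyting implication & 24 & reflexive, symmetric and transitive\\
\hline
\end{tabular}
\end{center}

For symmetry we obtain a lower bound which does not depend on the form \eqref{eq:axiom}. A classical inequality in two variables expresses symmetry \cite{JonssonTarski51}, whereas the correspondences of \cite{JK} use one variable and no implication. Theorem~\ref{thm:symmetry} identifies the algebras on which identities of the latter kind suffice for universes with at least three elements. No chain with more than two elements is among them.

The single-axiom results cited above are existence results, and we know of no earlier lower bounds for them. Our arguments compare the values of terms under different relations, an idea familiar from the directed simulations of N.~Kurtonina and M.~de~Rijke \cite{Kurtonina97}. Undefinability results for crisp strictly positive modal logic can be found in \cite{Kikot19}.

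Section~\ref{sec:prelim} collects the notions and tools that we need. Positive axioms are classified in Section~\ref{sec:positive}, and Section~\ref{sec:symmetry} deals with symmetry. In Section~\ref{sec:negation} we add negation and implication. We close with some remarks on the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximation operators and types of relations}

Throughout, $\mathbf L=(L,\vee,\wedge,\Rightarrow,{}',0,1)$ is a \emph{complete De~Morgan Heyting algebra} with $0\ne1$, that is, a non-trivial complete Heyting algebra with an antitone involution $'$. Finite meets distribute over arbitrary joins (JID), and finite joins distribute over arbitrary meets (MID). We write $\neg a$ for $a\Rightarrow0$ and set
\[
w={\bigvee}_{a\in L}(a\wedge a'),\qquad\text{so that}\qquad w'={\bigwedge}_{a\in L}(a\vee a').
\]
We call $\mathbf L$ \emph{Boolean} if $w=0$, which means that $'$ is a complementation, and \emph{Kleene} if $w\le w'$. Every chain is Kleene. Each element $u=a\wedge a'$ satisfies $u\le u'$, so a non-Boolean algebra has an element $u$ with $0<u\le u'$.

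An \emph{$L$-set} on a universe $U$ is a map $U\to L$, and operations on $L$-sets are pointwise. The constant $L$-set with value $a$ is $\overline a$, and we put $\zero=\overline0$ and $\one=\overline1$. The characteristic function of $\{x\}$ is $I_x$. An \emph{$L$-relation} $R\colon U\times U\to L$ has the approximation operators
\[
\U_RA(x)={\bigvee}_y\big(R(x,y)\wedge A(y)\big)\quad\text{and}\quad
\L_RA(x)={\bigwedge}_y\big(R(x,y)'\vee A(y)\big).
\]
We omit the subscript when possible. Note that $\L(A')=(\U A)'$ and $\U I_y(x)=R(x,y)$.

The following table defines serial, reflexive, symmetric, transitive, mediate, Euclidean and adjoint relations. All free variables are universally quantified.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
 & definition & equivalent conditions\\
\hline
$\Ser$ & $\bigvee_yR(x,y)=1$ & $\U\one=\one$; \ $\L\zero=\zero$\\
$\Rfl$ & $R(x,x)=1$ & $\id\le\U$; \ $\L\le\id$\\
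$\Sym$ & $R(x,y)=R(y,x)$ & $A\wedge\U B\le\U(B\wedge\U A)$\\
$\Tra$ & $R(x,z)\wedge R(z,y)\le R(x,y)$ & $\U\U\le\U$\\
$\Med$ & $R(x,y)\le\bigvee_z(R(x,z)\wedge R(z,y))$ & $\U\le\U\U$\\
$\Euc$ & $R(x,y)\le R(x,z)'\vee R(z,y)$ & $\U\le\L\U$; \ $\U\L\le\L$\\
$\Adj$ & $R(x,y)\le\bigvee_p\big(R(x,p)\wedge\bigwedge_{q\ne y}R(p,q)'\big)$ & $\U\le\U\L$; \ $\L\U\le\L$\\
\hline
\end{tabular}
\end{center}
Our seriality is the third of the notions in \cite[Section~3.6]{JK}, and our symmetry is called (S*) there. Except for symmetry, the equivalences are proved in \cite[Section~3]{JK}. The inequality for symmetry is well known in the crisp case; see \cite{JonssonTarski51} and \cite[Table~1]{Kikot19}. It holds for symmetric $R$ because $A(x)\wedge R(x,y)\le\U A(y)$. Conversely, for $A=I_x$ and $B=I_y$ it gives $R(x,y)\le R(y,x)$.

A \emph{combination} is a subset of these seven properties. The identity relation has all of them, and every reflexive relation is serial and mediate. A \emph{word} is a finite composition of the operators $\U$ and $\L$.

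\begin{lemma}\label{lem:basic}
Let $R$ be an $L$-relation.
\begin{enumerate}[label={\rm(\arabic*)}]
\item If $R$ is Euclidean, then $\U\U\le\L\U$. If $R$ is adjoint, then $\U\U\le\U\L$.
\item If $R$ is symmetric, then $A\wedge\U\one\le\U\U A$ for all $A$. If it is also transitive, then it is mediate.
\item If $R$ is serial and symmetric, and is Euclidean or adjoint, then it is reflexive.
\item If $R$ is reflexive and $\U\le\SS\L$ for a possibly empty word $\SS$, then $R$ is the identity relation.
\item If $R$ is reflexive and Euclidean, then $\L\U=\U$, $R$ is transitive, and $R(x,y)'$ is a complement of $R(y,x)$ for all $x,y$.
\item If $u\le u'$ and all values of $R$ are below $u$, then $R$ is Euclidean and adjoint.
\item If $R$ is symmetric and adjoint, then $R(x,y)\le w$ for $x\ne y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In the first case $\U\U\le\U\L\U\le\L\U$, and in the second $\U\U\le\U\L\U\le\U\L$.

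(2) Take $B=\one$ in the table. Under transitivity, $R(x,y)=R(x,y)\wedge R(y,x)\le R(x,x)$.

(3) By (2), $\id\le\U\U$, and dually $\L\L\le\id$. Using (1), we get $\id\le\U\U\le\L\U\le\L\L\U\le\U$ in the Euclidean case and $\id\le\U\U\le\U\L\le\U\L\L\le\U$ in the adjoint case.

(4) Let $a=\L I_x(x)=\bigwedge_{y\ne x}R(x,y)'$. As $\L I_x\le I_x$, we have $\L I_x\le\overline a$. Both operators fix constants, so $1=\U I_x(x)\le\SS(\overline a)(x)=a$.

(5) We have $\U\le\L\U\le\U$, and transitivity follows from (1). Also $1=\L\U I_x(x)\le R(x,y)'\vee R(y,x)$. Interchanging $x$ and $y$ and applying $'$ gives $R(y,x)\wedge R(x,y)'=0$.

(6) For all $A$ and $B$, we have $\U A\le\overline u\le\overline{u'}\le\L B$ and $\U A\le\U\one=\U\overline u\le\U\L A$.

(7) Taking $q=x$ in the definition, $R(x,y)\le\bigvee_p(R(x,p)\wedge R(p,x)')\le w$.
\end{proof}

\subsection{Terms and single axioms}

\begin{definition}
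\emph{Positive terms} are built from variables and the constants $\overline a$, $a\in L$, by $\U$, $\L$ and arbitrary joins and meets. \emph{De~Morgan terms} may also contain $'$, and \emph{Heyting terms} may contain both $'$ and $\Rightarrow$. Unless stated otherwise, a term has only the variable $X$.
\end{definition}

Our lower bounds hold for all these terms, including the infinite ones. The terms that we construct are finite. The value of $t$ at $A$, computed with $\U_R$ and $\L_R$, is denoted by $t^R(A)$. We say that $R$ \emph{solves} $t$ if $t^R(A)=\U_RA$ for all $A$.

In \eqref{eq:axiom}, the term $t$ is computed with an arbitrary map $\UU$ on $L$-sets and its dual $\LL A=(\UU(A'))'$. The equation is required for all $a\in L$ and all families $\{A_i\}$.

\begin{lemma}
An operator $\UU$ satisfies \eqref{eq:axiom} if and only if $\UU=\U_R$ for an $L$-relation $R$ which solves $t$. This relation is unique.
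\end{lemma}

\begin{proof}
Taking $a=1$ and a family with one member gives $\UU A=t(A)$. Then \eqref{eq:axiom} says that $\UU$ preserves joins and commutes with meets with constants. Since $A=\bigvee_y(\overline{A(y)}\wedge I_y)$, this means that $\UU=\U_R$, where necessarily $R(x,y)=\UU I_y(x)$; see also \cite[Corollary~4.4(1)]{JK}. The converse is immediate.
\end{proof}

Accordingly, we say that $t$ \emph{axiomatizes} a set $P$ of properties on $U$ if the relations on $U$ which solve $t$ are exactly those having all properties in $P$. In this sense we speak of \emph{positive}, \emph{De~Morgan} and \emph{Heyting axioms} for $P$.

\begin{lemma}\label{lem:restrict}
Let $P$ consist of properties which are expressed by inequalities between terms, in any number of variables, and which hold for identity relations. If $t$ axiomatizes $P$ on $U$, then it does so on every non-empty $V\subseteq U$.
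\end{lemma}

\begin{proof}
Extend a relation $R$ on $V$ to $\widehat R$ on $U$ by putting $\widehat R(p,p)=1$ for $p\notin V$ and giving the other new pairs the value $0$. Under $\widehat R$, terms are evaluated separately on $V$ and on $U\setminus V$. The identity relation on $U$ has $P$ and therefore solves $t$. Hence $\widehat R$ has $P$ if and only if $R$ does, and $\widehat R$ solves $t$ if and only if $R$ does.
\end{proof}

We may thus prove lower bounds on small universes. A relation on $\{x,y\}$ is written as a matrix whose first row is $(R(x,x),R(x,y))$ and whose second row is $(R(y,x),R(y,y))$. On this universe, $J$ is the identity relation and $C$ is the relation with the constant value $1$.

By duality, negations can be moved to the variable. So every De~Morgan term can be written, for all relations at once, as
\[
t(X)=s(X,X'),\qquad\text{where $s$ is a positive term in two variables.}
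\]
Positive terms preserve order, and they satisfy
\begin{equation}\label{eq:hom}
\overline a\wedge s(A,B)\le s(\overline a\wedge A,\overline a\wedge B)
\quad\text{and}\quad
s(\overline a\vee A,\overline a\vee B)\le\overline a\vee s(A,B).
\end{equation}
This follows by induction, as in \cite[Lemma~3.1]{JK}. The steps for $\U$ and $\L$ are \cite[Lemma~2.4]{JK}, and those for joins and meets use (JID) and (MID).

\subsection{Complete congruences}

Since $L$ is arbitrary and terms may be infinite, we use congruences in place of level sets. A \emph{complete congruence} is an equivalence $\equiv$ on $L$ compatible with all joins and meets. It need not be compatible with $'$. It \emph{decides} $d$ if $d\equiv0$ or $d\equiv1$. We write $a\preceq b$ if $a\vee b\equiv b$, and we extend $\equiv$ and $\preceq$ pointwise to $L$-sets and operators.

\begin{lemma}\label{lem:congruence}
If $e\ne f$ and $M\subseteq L$ is finite, then some complete congruence with $e\not\equiv f$ decides every element of $M$.
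\end{lemma}

\begin{proof}
We may assume that $e\nleq f$. For any $d$, we have $e\wedge d\nleq f$ or $e\nleq f\vee d$, since otherwise $e=(e\wedge f)\vee(e\wedge d)\le f$. Repeating this, we find $e_0\le e$ and $f_0\ge f$ such that $e_0\nleq f_0$ and each $d\in M$ satisfies $e_0\le d$ or $d\le f_0$. By (JID) and (MID), the kernel of $a\mapsto(a\wedge e_0)\vee f_0$ is a complete congruence, and it has the required properties.
\end{proof}

Positive terms preserve $\preceq$. Moreover, if $\U_R\preceq\U_Q$ and $\L_R\preceq\L_Q$, then induction gives $s^R(A,B)\preceq s^Q(A,B)$ for all positive $s$. Hence $t^R(A)\preceq t^Q(A)$ for all De~Morgan terms $t$. We use these facts without further mention.

\section{Positive axioms}\label{sec:positive}

In this section, $U$ has at least two elements. We start with the counterexample announced in the introduction.

\begin{example}
Corollary~4.9 of \cite{JK} states that the combination $\{\Rfl,\Tra,\Med,\Euc,\Adj\}$ is axiomatized by
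\[
(\U X\wedge\U\U X\wedge\L\U X\wedge\U\L X)\vee X\vee\U\U X.
\]
However, every reflexive and transitive relation solves this term, because then $\id\le\U\U=\U$. One such relation is $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. It has $\U I_x=I_x$ and $\L I_x=\zero$, so it is neither Euclidean nor adjoint. The underlying Theorem~4.8 of \cite{JK} has inequalities $\TT_k\le\UU\le\SS_j$ among its hypotheses, and its axiom does not imply them.
\end{example}

\subsection{A general obstruction}

\begin{lemma}\label{lem:positive}
Let $u\in L$, and let $E$ be the relation on $\{x,y\}$ with the constant value $u$. If $E$ solves a positive term $t$, then for some $c\le u$ the term $t$ is also solved by
\[
Q=\mat cu0u.
\]
\end{lemma}

\begin{proof}
For a positive term $r$ and $b\in L$, let $r^\circ(b)\in L$ be obtained by reading $X$ as $b$, $\U$ as $a\mapsto u\wedge a$, and $\L$ as $a\mapsto u'\vee a$. If every row of a relation $R$ has the join $u$, then $r^R(\overline b)=\overline{r^\circ(b)}$. This applies to $E$, and to $Q$ for any $c\le u$. In particular, $t^\circ(b)=u\wedge b$. By \eqref{eq:hom}, we also have $r^\circ(b)\le b\vee r^\circ(0)$.

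Define $k(r)\in L$ recursively. Let $k(X)=1$ and $k(\overline a)=a$, let $k$ commute with joins and meets, and let $k(r)=r^\circ(0)$ if the outermost operation of $r$ is $\U$ or $\L$. We choose
\[
c=u\wedge k(t).
\]

Fix an $L$-set $A$ and put $\alpha=A(x)$ and $\beta=A(y)$. As $Q(y,x)=0$, we have $r^Q(A)(y)=r^\circ(\beta)$ for every $r$. Thus $t^Q(A)(y)=u\wedge\beta=\U_QA(y)$. Writing $[r]=r^Q(A)(x)$, we have
\begin{equation}\label{eq:rec}
[\U r]=(c\wedge[r])\vee(\U r)^\circ(\beta)
\quad\text{and}\quad
[\L r]=(c'\vee[r])\wedge(\L r)^\circ(\beta).
\end{equation}
Let $B=\overline\beta\wedge I_y$. We show by induction that every positive term $r$ satisfies
\[
\text{(a) } r^E(B)(x)\le[r],\qquad
\text{(b) } \alpha\wedge k(r)\le[r],\qquad
\text{(c) } [r]\le\beta\vee c\vee k(r).
\]
These inequalities hold for $X$ and the constants. They pass to joins and meets by (JID) and (MID). Now let $r$ be $\U r_1$ or $\L r_1$.

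Since $B\le\overline\beta$, we have $r^E(B)(x)\le r^\circ(\beta)$. By \eqref{eq:rec}, this proves (a) for $r=\U r_1$. For $r=\L r_1$ we have in addition $r^E(B)(x)\le u'\vee r_1^E(B)(x)\le c'\vee[r_1]$, and (a) follows again. Inequality (b) holds because $[r]\ge r^Q(\zero)(x)=r^\circ(0)=k(r)$. Finally, \eqref{eq:rec} gives $[r]\le c\vee r^\circ(\beta)\le c\vee\beta\vee k(r)$, which is (c).

We apply these inequalities to $t$. As $E$ solves $t$, we have $t^E(B)(x)=u\wedge\beta$. So (a) and (b) give
\[
[t]\ge(u\wedge\beta)\vee(c\wedge\alpha)=\U_QA(x).
\]
By (c), $[t]\le\beta\vee k(t)$, and by monotonicity $[t]\le t^\circ(\alpha\vee\beta)=u\wedge(\alpha\vee\beta)$. Therefore,
\[
[t]\le u\wedge\big(\beta\vee(\alpha\wedge k(t))\big)=(u\wedge\beta)\vee(c\wedge\alpha)=\U_QA(x).\qedhere
\]
\end{proof}

\subsection{Combinations with a positive axiom}

\begin{theorem}\label{thm:positive}
Let $|U|\ge2$. A combination $P$ has no positive axiom on $U$ if and only if one of the following holds:
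\begin{enumerate}[label={\rm(\alph*)}]
\item $\Adj\notin P$, and $P$ contains $\Sym$ or both $\Rfl$ and $\Euc$;
\item $\mathbf L$ is not Boolean, $\{\Sym,\Adj\}\subseteq P$, and $P$ contains neither $\Ser$ nor $\Rfl$.
\end{enumerate}
Thus $88$ combinations have a positive axiom if $\mathbf L$ is Boolean, and $80$ otherwise.
\end{theorem}

\begin{proof}
Suppose that a positive term $t$ axiomatizes $P$. By Lemma~\ref{lem:restrict}, it does so on $\{x,y\}$.

In case (a), the relation $C$ has $P$. Apply Lemma~\ref{lem:positive} with $u=1$. The resulting relation $Q$ solves $t$ and is not symmetric. It is not reflexive if $c\ne1$, and it is not Euclidean if $c=1$. This is a contradiction.

In case (b), choose $u$ with $0<u\le u'$. The constant relation $E$ is symmetric, transitive and mediate. It is Euclidean and adjoint by Lemma~\ref{lem:basic}(6). Lemma~\ref{lem:positive} again gives a non-symmetric relation solving $t$.

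Assume now that neither (a) nor (b) holds. There are four cases.

\emph{Case 1: $\Sym,\Rfl\notin P$.} Let
\[
t=\Big(\big(\U X\vee\langle\U\U X\rangle_{\Tra}\big)\wedge\langle\U\U X\rangle_{\Med}
\wedge\langle\L\U X\rangle_{\Euc}\wedge\langle\U\L X\rangle_{\Adj}\Big)\vee\langle\L\zero\rangle_{\Ser},
\]
where a bracketed part is present only if its subscript belongs to $P$. Every relation with $P$ solves $t$. Conversely, let $R$ solve $t$. If $\Ser\in P$, then $X=\zero$ gives $\L\zero=\zero$, so $R$ is serial and the last part vanishes. It follows that $\U\le\SS$ for each word $\SS$ attached to one of $\Med$, $\Euc$ and $\Adj$ in $P$. Thus $R$ has these properties. By Lemma~\ref{lem:basic}(1), each such word also satisfies $\U\U\le\SS$. If $\Tra\in P$, we conclude that $\U\U A\le t^R(A)=\U A$ for all $A$.

\emph{Case 2: $\Rfl\in P$ and $\Adj\notin P$.} Then $\Sym,\Euc\notin P$, and we take $t=X\vee\U X\vee\langle\U\U X\rangle_{\Tra}$.

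\emph{Case 3: $\Adj\in P$, and $P$ contains $\Rfl$ or both $\Ser$ and $\Sym$.} By Lemma~\ref{lem:basic}(3) and (4), only the identity relation has $P$. We take $t=X$.

\emph{Case 4: $\mathbf L$ is Boolean, $\Sym,\Adj\in P$ and $\Ser,\Rfl\notin P$.} By Lemma~\ref{lem:basic}(7), a relation with $P$ vanishes outside the diagonal. Conversely, every such relation is symmetric, transitive, mediate, Euclidean and adjoint. We take $t=X\wedge\U X$.

Finally, (a) covers $32+8$ combinations and (b) covers $8$.
\end{proof}

The obstruction is not special to Euclidean relations. Reflexivity cannot be combined with any non-trivial conditions of the type $\U\le\SS$ studied in \cite[Theorem~3.2]{JK}.

\begin{corollary}
Let $\Sigma$ and $\Theta$ be sets of non-empty words. Suppose that the system $\U\le\SS$, $\SS\in\Sigma$, holds for some reflexive relation on $U$ other than the identity, but not for all reflexive relations on $U$. Then there is no positive axiom for the reflexive relations on $U$ which satisfy this system and $\TT\le\U$ for all $\TT\in\Theta$.
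\end{corollary}

\begin{proof}
By Lemma~\ref{lem:basic}(4), the innermost operator of every $\SS\in\Sigma$ is $\U$. Some $\SS_0\in\Sigma$ contains $\L$, because reflexive relations satisfy $\U\le\U^n$ for $n\ge1$. The $L$-set $\U_CA$ is a constant above $A$, and both operators of $C$ fix constants. Hence $C$ satisfies all the conditions. By Lemmas~\ref{lem:restrict} and~\ref{lem:positive}, a positive axiom would force some $Q=\left(\begin{smallmatrix}c&1\\0&1\end{smallmatrix}\right)$ to satisfy them too. Reflexivity gives $c=1$. But then $\U I_x=I_x$ and $\L I_x=\L\zero=\zero$, so $\SS_0(I_x)=\zero$, a contradiction.
\end{proof}

\begin{remark}
Definition~3.6 of \cite{JK} introduces another kind of symmetry, namely $R(x,y)'\vee R(y,x)=1$. It is equivalent to $\U\L\le\id$ by \cite[Proposition~3.8]{JK}. If $\Sym$ is read in this way, the combinations without a positive axiom are exactly those in (a), for every $\mathbf L$.

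Indeed, the proofs for (a) and for the combinations without $\Sym$ are unchanged. Together with adjointness, this symmetry gives $\U\le\id$. So the relations having both properties are the diagonal ones with $R(x,x)\wedge R(x,x)'=0$. They are transitive, mediate and Euclidean, and they are axiomatized by $(X\wedge\U X)\vee\U\L\zero$. The only serial one is the identity.
\end{remark}

\section{Symmetric relations}\label{sec:symmetry}

We now leave the form \eqref{eq:axiom} aside and ask whether symmetry can be expressed by arbitrary identities in one variable. An inequality $r\le s$ counts as the identity $r\vee s=s$. With the Heyting implication, one inequality without constants is enough.

\begin{proposition}\label{prop:heytingsym}
Let $Y$ be the term $(\U X\Rightarrow X)\wedge(\neg(X'))'$. An $L$-relation is symmetric if and only if it satisfies $X\wedge\U Y\le\U(X\wedge Y)$.
\end{proposition}

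\begin{proof}
If $R$ is symmetric, then $X\wedge\U Y\le\U(Y\wedge\U X)\le\U(Y\wedge X)$.

Conversely, let $x\ne y$, $c=R(y,x)$ and $d=(\neg(c'))'$. Then $c\vee d=(c'\wedge\neg(c'))'=1$. Put $A=I_x\vee\overline c$ and $B=Y^R(A)$. Since $\U A(y)\le c=A(y)$, we have $B(y)=d$. Since $A(x)=1$, we have $B(x)=0$, and hence $A\wedge B\le\overline c$. The inequality at $x$ gives $R(x,y)\wedge d\le c$. Therefore $R(x,y)\le c=R(y,x)$.
\end{proof}

Without implication, the following relations are an obstacle. Let $x,y,z\in U$ be distinct, let $u=w\wedge w'$, and let $v\in\{u,1\}$. Note that $u\le u'$, and that $u\le a\vee a'$ for all $a$. Let $E$ have the value $v$ on the diagonal and $u$ elsewhere. Obtain $Q$ from $E$ by changing the value at $(y,x)$ to $0$, and obtain $D$ from $Q$ by changing the value at $(x,y)$ to $0$.

\begin{lemma}\label{lem:three}
Every identity between De~Morgan terms in one variable which holds for $D$ and $E$ holds for $Q$.
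\end{lemma}

\begin{proof}
Suppose that $t_1=t_2$ holds for $D$ and $E$, but $t_1^Q(A)\ne t_2^Q(A)$. By Lemma~\ref{lem:congruence}, there is a complete congruence with $t_1^Q(A)\not\equiv t_2^Q(A)$ which decides $u$, $u'$ and the values of $A$ and $A'$ at $x$, $y$ and $z$.

We may assume that $u'\equiv1$. Indeed, if $u'\equiv0$, we pass to the identity $t_1'=t_2'$ and to the complete congruence $\{(a,b)\mid a'\equiv b'\}$. This congruence decides the same listed elements, and it identifies $u$, and hence $u'$, with $1$.

Now all three lower approximations send $B$ to $\overline{v'}\vee B$, modulo $\equiv$. If $u\equiv0$, the three upper approximations are congruent as well, which contradicts the choice of $\equiv$. So $u\equiv v\equiv1$.

Say that $q$ \emph{dominates} $p$ if $A(p)\preceq A(q)$ and $A'(p)\preceq A'(q)$. As $\overline u\le A\vee A'$, the pair $(A(p),A'(p))$ is congruent to $(1,0)$, $(0,1)$ or $(1,1)$ for each $p\in\{x,y,z\}$. If neither of $x$ and $y$ dominates the other, their pairs are $(1,0)$ and $(0,1)$ in some order, and $z$ dominates one of them. Hence one of the following cases occurs.

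\emph{Case 1: some $q\ne x$ dominates $x$.} Every upper approximation under $E$ is congruent to a constant. By induction on the positive term $s$, every $B=s^E(A,A')$ therefore satisfies $B(x)\preceq B(q)$. For such $B$,
\[
\U_QB(y)\equiv{\bigvee}_{p\ne x}B(p)\equiv{\bigvee}_pB(p)\equiv\U_EB(y),
\]
so $\U_QB\equiv\U_EB$. A second induction gives $s^Q(A,A')\equiv s^E(A,A')$ for all positive $s$.

\emph{Case 2: some $q\ne y$ dominates $y$.} For any $B$, we have $\U_QB(y)\le\bigvee_pB(p)\equiv\U_QB(q)$. By induction, every $B=s^Q(A,A')$ satisfies $B(y)\preceq B(q)$. For such $B$,
\[
\U_DB(x)\equiv{\bigvee}_{p\ne y}B(p)\equiv{\bigvee}_pB(p)\equiv\U_QB(x),
\]
so $\U_DB\equiv\U_QB$. Hence $s^Q(A,A')\equiv s^D(A,A')$ for all positive $s$.

In both cases $t_1^Q(A)\equiv t_2^Q(A)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:symmetry}
Let $|U|\ge3$. The following are equivalent:
\begin{enumerate}[label={\rm(\arabic*)}]
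\item some set of identities between De~Morgan terms in one variable holds exactly for the symmetric $L$-relations on $U$;
\item some such set characterizes symmetry among the reflexive $L$-relations on $U$;
\item $w\wedge w'=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). If (3) fails, take $v=1$ in Lemma~\ref{lem:three}. The three relations are reflexive, $D$ and $E$ are symmetric, and $Q$ is not. So (2) fails.

Assume (3), and consider the inequalities
\[
X\wedge\U(X')\le\U(X'\wedge\U X)\qquad\text{and}\qquad\overline{w'}\wedge X\le\L\U X.
\]
A symmetric relation satisfies the first by the table in Section~\ref{sec:prelim}. It satisfies the second because $w'\le R(x,y)'\vee R(y,x)$, which gives $w'\wedge A(x)\le R(x,y)'\vee\U A(y)$.

Conversely, let both inequalities hold. Let $x\ne y$, $a=R(x,y)$ and $b=R(y,x)$. For $d\in L$, let $A$ have the value $1$ at $x$, the value $0$ at $y$ and the value $d$ elsewhere. The first inequality at $x$ gives $a\le b\vee d\vee d'$. By (MID), $a\le b\vee w'$. The second inequality, applied to $I_x$, gives $w'\le a'\vee b$. Since $a\wedge a'\wedge w'\le w\wedge w'=0$, we get $a\wedge w'\le b$. Thus $a\le b\vee(a\wedge w')=b$.
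\end{proof}

Condition (3) fails in every non-Boolean Kleene algebra. On $[0,1]$, for example, exactly two variables are needed to express symmetry without implication when $|U|\ge3$.

\section{Axioms with negation and implication}\label{sec:negation}

\subsection{Constructions}

We first show that the form \eqref{eq:axiom} is no restriction when implication is available. The proof adapts the usual Boolean device of symmetric difference.

\begin{proposition}\label{prop:heyting}
Every combination has a Heyting axiom which does not depend on $\mathbf L$ or $U$. If $\mathbf L$ is Boolean, every combination has a De~Morgan axiom.
\end{proposition}

\begin{proof}
By the table in Section~\ref{sec:prelim} and Proposition~\ref{prop:heytingsym}, the combination is expressed by finitely many inequalities $r_j\le s_j$ in the variable $X$. They hold if and only if $d=\bigvee_j(r_j\Rightarrow s_j)'$ is identically $\zero$. Let
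\[
t=(\U X\wedge\neg d)\vee(d\wedge\neg\U X).
\]
If $d=\zero$, then $t=\U X$. Conversely, let $t=\U X$. Then $d\wedge\neg\U X$ lies below both $\U X$ and $\neg\U X$, so it is $\zero$. It follows that $\U X\le\neg d$, that is, $d\le\neg\U X$. Hence $d=d\wedge\neg\U X=\zero$. In a Boolean algebra, $a\Rightarrow b=a'\vee b$, which gives the second claim.
\end{proof}

Two further classes can be reached with negation alone.

\begin{proposition}\label{prop:refleuc}
Let $n=\neg w$. The reflexive Euclidean relations are axiomatized by the De~Morgan term
\[
t=\L\U X\vee\Big(X\wedge\U(X')\wedge\big(\overline{n'}\vee\L(X')\big)\Big).
\]
\end{proposition}

\begin{proof}
A reflexive Euclidean relation solves $t$, because $\id\le\U=\L\U$.

Let $R$ solve $t$. Taking $X=\zero$ shows that $R$ is serial. Fix $x$, and put $a=R(x,x)$ and $b=\bigvee_{y\ne x}R(x,y)$, so that $a\vee b=1$. Evaluating at $x$ with $X=I_x$ gives $b\wedge(n'\vee a')\le a$, and hence $n'\vee a'\le a$. So $a'\le n$ and $a'=a\wedge a'\le w$. This yields $a'=0$, and $R$ is reflexive.

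For $y\ne x$, evaluating at $x$ with $X=I_y$ gives $R(x,y)=\L\U I_y(x)$. To see that $R$ is Euclidean, it remains to show that $m=\L\U I_x(x)$ equals $1$. The choice $X=I_x$ gives $m\vee n'=1$, that is, $m'\wedge n=0$. By \eqref{eq:hom}, the choice $X=I_x\vee\overline d$ gives $m\vee d\vee d'=1$ for every $d\in L$. Thus $m'\wedge w=0$, which means that $m'\le n$. Hence $m'=0$.
\end{proof}

Recall that $L$ is \emph{spatial} if, whenever $a\nleq b$, some completely prime filter contains $a$ but not $b$. Finite distributive lattices and complete chains are spatial.

\begin{proposition}\label{prop:sta}
Let $\mathbf L$ be Kleene, and let $U$ be finite or $L$ spatial. The symmetric, transitive and adjoint relations on $U$ are mediate and Euclidean, and they are axiomatized by
\[
t=\U\L X\wedge(X\vee N(X)),\qquad\text{where}\quad N(X)=\overline w\wedge\U\U(X\wedge\U(X')).
\]
\end{proposition}

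\begin{proof}
Let $R$ be symmetric, transitive and adjoint. It is mediate by Lemma~\ref{lem:basic}(2). The Euclidean condition is trivial for $z=x$, so let $z\ne x$. By Lemma~\ref{lem:basic}(7), $R(x,p)\le w\le w'\le R(x,z)'$ for all $p\ne x$. The definition of adjointness then gives $R(x,x)\le R(x,z)'\vee\bigvee_{p\ne x}R(x,p)=R(x,z)'$. Thus $R$ is Euclidean.

By Lemma~\ref{lem:basic}(2), $t^R(A)\le(A\wedge\U\one)\vee\U\U A\le\U A$. For the reverse inequality, let $y\ne x$. Then $R(x,y)\le w\le A(x)\vee A(x)'$. As $R$ is symmetric and mediate,
\[
R(x,y)\wedge A(y)\wedge A(x)'\le w\wedge\U(A\wedge\U(A'))(x)\le N(A)(x).
\]
Hence $\U A\le A\vee N(A)$. Since also $\U A\le\U\L A$, the relation $R$ solves $t$.

Conversely, let $R$ solve $t$. Then $R$ is adjoint, so $N(A)\le\U\U A\le\U\L A$ by Lemma~\ref{lem:basic}(1). Therefore
\begin{equation}\label{eq:N}
N(A)\le\U A\le A\vee N(A)\qquad\text{for all }A.
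\end{equation}
Let $z\ne y$. With $A=I_y$, the second inequality gives $R(z,y)\le w\wedge\U\one(y)$. Next let $A=\overline w\wedge I_y$. Then $A'\ge\overline w$, so $(A\wedge\U(A'))(y)\ge w\wedge\U\one(y)\ge R(z,y)$. The first inequality now gives
\[
R(x,z)\wedge R(z,y)\le N(A)(x)\le R(x,y).
\]
The case $z=y$ being trivial, $R$ is transitive.

Suppose that $R(x,y)\nleq R(y,x)$. There is a filter $F$ containing $R(x,y)$ but not $R(y,x)$, such that a join indexed by $U$ lies in $F$ only if one of its members does. This follows from spatiality or, for finite $U$, from the prime filter theorem. Let $A$ be the characteristic function of $W=\{y\}\cup\{z\mid R(y,z)\in F\}$. By transitivity, $p\in W$ and $R(p,q)\in F$ imply $q\in W$. So no value of $A\wedge\U(A')$ lies in $F$, and the same is true of $N(A)$. But $x\notin W$, and \eqref{eq:N} gives $R(x,y)\le N(A)(x)$, a contradiction.
\end{proof}

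\subsection{Obstructions}

In this subsection, $t(X)=s(X,X')$ is a De~Morgan term with $s$ positive. The next lemma limits the use that $t$ can make of $X'$.

\begin{lemma}\label{lem:sandwich}
If $R$ solves $t$, then for all $B$,
\[
\overline w\wedge s^R(B,\one)\le\U_RB\le s^R(B,\zero)\vee\overline{w'}.
\]
\end{lemma}

\begin{proof}
Let $d\in L$ and $e=d\wedge d'$. For $A=\overline e\wedge B$ we have $\overline e\le A'$, so \eqref{eq:hom} gives
$\overline e\wedge s^R(B,\one)\le s^R(A,A')=\U A\le\U B$.
For $A=\overline{e'}\vee B$ we have $A'\le\overline{e'}$, so
$\U B\le\U A=s^R(A,A')\le\overline{e'}\vee s^R(B,\zero)$.
Now let $d$ vary and apply (JID) and (MID).
\end{proof}

\begin{lemma}\label{lem:two}
Let $c\le u\le u'$ and $u\le v$, and put
\[
D=\mat vccv,\qquad Q=\mat vucv,\qquad E=\mat vuuv.
\]
Suppose that $D$ and $E$ solve $t$. If $C$ solves $t$, or if $u\wedge w'\le c$, then $Q$ solves $t$.
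\end{lemma}

\begin{proof}
Fix $A$. By Lemma~\ref{lem:congruence}, it is enough to prove $t^Q(A)\equiv\U_QA$ for every complete congruence deciding $c$, $u$ and $A(y)$.

If $c\equiv u$, then $\U_E\equiv\U_Q\equiv\U_D$, while $\L_E\le\L_Q\le\L_D$. So $\U_EA=t^E(A)\preceq t^Q(A)\preceq t^D(A)=\U_DA$, and the claim follows.

Otherwise $c\equiv0$ and $u\equiv1$, whence $v\equiv u'\equiv c'\equiv1$. Modulo $\equiv$, all three lower approximations send $B$ to $\overline{v'}\vee B$, and $\U_QB(y)\equiv\U_DB(y)\equiv B(y)$. By induction, $t^Q(A)(y)\equiv t^D(A)(y)\equiv\U_QA(y)$. At $x$, comparison with $D$ and $E$ gives
\[
A(x)\preceq t^Q(A)(x)\preceq A(x)\vee A(y)\equiv\U_QA(x).
\]
This settles the case $A(y)\equiv0$. Let $A(y)\equiv1$. We must show that $t^Q(A)(x)\equiv1$.

We claim first that $s^E(I_y,\zero)(x)\equiv1$. If $u\wedge w'\le c$, then $w'\equiv0$, and the claim follows from Lemma~\ref{lem:sandwich} for $E$. If $C$ solves $t$, put $k=s^C(I_y,\zero)(x)$. The same lemma gives $k\vee w'=1$, that is, $k'\wedge w=0$. Both $k\wedge k'$ and $u$ lie below $w$, so $k\wedge k'=0$ and $u\wedge k'=0$. Thus $k\vee k'=1$ and $u\le k$. As $\U_C\equiv\U_E$ and $\L_C\le\L_E$, we get $1\equiv k\preceq s^E(I_y,\zero)(x)$, as claimed.

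By induction on the positive term $r$, every $B=r^E(I_y,\zero)$ satisfies $B(x)\preceq B(y)$. For such $B$ we have $\U_QB\equiv\U_EB$. A second induction gives $s^Q(I_y,\zero)\equiv s^E(I_y,\zero)$. Since $I_y\preceq A$, we conclude that $1\equiv s^Q(I_y,\zero)(x)\preceq s^Q(A,A')(x)$.
\end{proof}

\begin{lemma}\label{lem:twisted}
Let $u\le u'$ have a complement in the lattice $L$, and let $c$ be the complement of $u'$. If $J$ and $C$ solve $t$, then so does
\[
Q=\mat 1uc1.
\]
If $u\ne0$, then $Q$ is not symmetric.
\end{lemma}

\begin{proof}
We have $u\wedge c\le u'\wedge c=0$, which proves the last claim. Moreover, $c'$ is the complement of $u$, and so $c\le c'$. The hypotheses are therefore symmetric in $u$ and $c$.

Fix $A$ and a complete congruence deciding $u$, $c$, $A(x)$ and $A(y)$. We show that $t^Q(A)\equiv\U_QA$. If $u\equiv c\equiv0$, then $u'\equiv c'\equiv1$. Both operators of $Q$ are then congruent to those of $J$, and we are done.

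By symmetry, we may now assume that $u\equiv1$. Then $u'\equiv1$ and $c\equiv c'\equiv0$, so $w\equiv1$ and $w'\equiv0$. By Lemma~\ref{lem:sandwich},
\begin{equation}\label{eq:squeeze}
s^R(A,\zero)\equiv\U_RA\equiv s^R(A,\one)
\end{equation}
for $R=J$ and $R=C$. Writing $L$-sets as pairs, we have
\[
\U_QB\equiv\big(B(x)\vee B(y),\,B(y)\big)\quad\text{and}\quad
\L_QB\equiv\big(B(x),\,B(x)\wedge B(y)\big).
\]
Modulo $\equiv$, these operators agree with those of $J$ on the family $\{B\mid B(y)\preceq B(x)\}$, and with those of $C$ on the family $\{B\mid B(x)\preceq B(y)\}$. Each family contains the constants and is closed under joins, meets and the operators of $Q$. One of them contains $A$. Hence \eqref{eq:squeeze} holds also for $R=Q$. The claim follows because $s^Q(A,\zero)\le t^Q(A)\le s^Q(A,\one)$.
\end{proof}

\subsection{Combinations with a De Morgan axiom}

Boolean algebras are covered by Proposition~\ref{prop:heyting}. We can now treat the others.

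\begin{theorem}\label{thm:demorgan}
Let $\mathbf L$ be non-Boolean, let $|U|\ge3$, and let $P$ be one of the $48$ combinations without a positive axiom.
\begin{enumerate}[label={\rm(\arabic*)}]
\item If $\Sym\notin P$, then $P$ has a De~Morgan axiom.
\item If $P$ contains $\Sym$, $\Euc$ and at least one of $\Ser$ and $\Rfl$, then $P$ has a De~Morgan axiom if and only if $a\wedge a'=0$ for every complemented element $a$ of the lattice $L$.
\item If $\{\Sym,\Tra,\Adj\}\subseteq P$, then $P$ has a De~Morgan axiom only if $\mathbf L$ is Kleene. The converse holds if $U$ is finite or $L$ is spatial.
\item In all other cases, $P$ has no De~Morgan axiom.
\end{enumerate}
These cases contain $8$, $12$, $4$ and $24$ combinations, respectively.
\end{theorem}

\begin{proof}
We use the description of $P$ in Theorem~\ref{thm:positive}, from which the numbers can be read. For the negative claims, Lemma~\ref{lem:restrict} allows us to work on a subset of $U$.

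(1) Here $\Rfl,\Euc\in P$ and $\Adj\notin P$. By Lemma~\ref{lem:basic}(5), $P$ describes the reflexive Euclidean relations, and Proposition~\ref{prop:refleuc} applies.

(2) Here $\Adj\notin P$. By Lemma~\ref{lem:basic}(3) and (5), $P$ describes the reflexive, symmetric and Euclidean relations. Assume that $a\wedge a'=0$ for every complemented $a$, so that $a'$ is the complement of such an element. If $R$ is reflexive and Euclidean, then both $R(x,y)'$ and $R(y,x)'$ are complements of $R(y,x)$ by Lemma~\ref{lem:basic}(5). Complements are unique, so $R$ is symmetric. Thus Proposition~\ref{prop:refleuc} applies again.

If instead $a$ is complemented and $u=a\wedge a'\ne0$, then $u$ is complemented and $u\le u'$. Since $J$ and $C$ have $P$, Lemma~\ref{lem:twisted} excludes a De~Morgan axiom.

(3) and (4) The existence claim in (3) is Proposition~\ref{prop:sta}. For the negative claims, note that $\Sym\in P$. Assume that a De~Morgan term axiomatizes $P$. In each of the following cases we find a non-symmetric relation solving it.

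Suppose that $\Adj\notin P$. Choose $u$ with $0<u\le u'$, and let $c=0$. If $P$ contains $\Ser$ or $\Rfl$, then $\Euc\notin P$ because we are not in case (2), and we take $v=1$. Otherwise we take $v=u$. The relations $D$ and $E$ of Lemma~\ref{lem:two} are symmetric, transitive and mediate. They are reflexive if $v=1$, and they are Euclidean if $v=u$ by Lemma~\ref{lem:basic}(6). So $D$, $E$ and $C$ have $P$, and Lemma~\ref{lem:two} applies.

Suppose that $\Adj\in P$, so that $\Ser,\Rfl\notin P$. If $\mathbf L$ is not Kleene, some $u=a\wedge a'$ satisfies $u\nleq w'$. Take $v=u$ and $c=u\wedge w'<u$. Then $D$ and $E$ are symmetric, transitive, mediate, Euclidean and adjoint, and Lemma~\ref{lem:two} applies again.

It remains to consider the case where $\Adj\in P$, $\Tra\notin P$ and $\mathbf L$ is Kleene. Then $w\wedge w'=w\ne0$. The relations $D$ and $E$ of Lemma~\ref{lem:three}, with $v=u$, are symmetric and mediate. They are Euclidean and adjoint by Lemma~\ref{lem:basic}(6). By Lemma~\ref{lem:three}, the non-symmetric relation $Q$ solves the term.
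\end{proof}

A complete chain is Kleene and spatial, and its only complemented elements are $0$ and $1$. We obtain the table in the introduction.

\begin{corollary}
Let $L$ be a chain with at least three elements, and let $|U|\ge3$. Exactly $80$ combinations have a positive axiom, exactly $104$ have a De~Morgan axiom, and all $128$ have a Heyting axiom.
\end{corollary}

Similarity relations fall under case (4) of Theorem~\ref{thm:demorgan}, which gives our last result.

\begin{corollary}
Let $|U|\ge3$. The following are equivalent:
\begin{enumerate}[label={\rm(\arabic*)}]
\item every combination has a De~Morgan axiom on $U$;
\item the similarity relations have a De~Morgan axiom on $U$;
\item $\mathbf L$ is Boolean.
\end{enumerate}
\end{corollary}

\section*{Some concluding remarks}

The two properties left open in \cite{JK} turn out to behave differently. Seriality can be added to any axiom of the form \eqref{eq:axiom} by joining its term with $\L\zero$. Symmetry has no positive axiom on two or more points, and on $[0,1]$ with three or more points it escapes all implication-free identities in one variable.

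The lower bounds in Sections~\ref{sec:positive} and~\ref{sec:negation} concern the form \eqref{eq:axiom} and, by duality, its version for lower approximations. They do not exclude axioms of other forms, such as those using inner products of fuzzy sets. For example, reflexive Euclidean relations correspond to the positive identity $X\vee\U X=\U X\wedge\L\U X$, neither side of which is $\U X$.

For universes with at least three elements, we have left one case of the classification undecided. It consists of the four combinations in Theorem~\ref{thm:demorgan}(3), when $U$ is infinite and $\mathbf L$ is a Kleene algebra which is neither Boolean nor spatial.

\end{document}
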